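# An Iterated Logarithm Lower Bound for the Reach Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Reach problem, introduced by Han for computing blocking flows, cannot be solved in linear time. In this online problem the targets of an acyclic graph are deleted one by one, and a query asks for any remaining target reachable from a given vertex. We show that $m$ queries on a graph with at most $m$ vertices and arcs require $\Omega(m\log^* m)$ total time, preprocessing and deletions included, in the cell probe model with $O(\log m)$-bit words. The bound holds for randomized algorithms with bounded error. For $q\ge m$ queries it is $\Omega(q\max(1,\log^* m-\log^*(q/m)))$.

The proof counts only memory writes and the probes made by queries. For this cost measure, and for operation sequences fixed in advance, we give a randomized algorithm which matches the bound for every $q\ge m$.

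**Keywords:** Lower bounds, cell probe model, Reach problem, Union-Split-Find.

## 1 Introduction

Han [5] gave a version of the maximum flow algorithm of Goldberg and Rao [4] whose blocking flow step rests on a data structure problem called the Reach problem. An acyclic graph and two disjoint vertex sets $A$ and $B$ are given. Vertices of $B$ are deleted online, and a query at $v\in A$ must return some undeleted vertex of $B$ which $v$ can reach.

Han answers $q$ queries on a graph with $m$ arcs in $O((m+q)\log m)$ time by using Union-Split-Find operations. He observes that time $t$ per operation would give a maximum flow in $O(\min(n^{2/3},m^{1/2})mt\log U)$ time, for $n$ vertices and capacities at most $U$. He asks for a faster solution and suggests the bound with $t=O(1)$ as the goal. Maximum flow with polynomially bounded capacities has since been solved in $m^{1+o(1)}$ time by other methods [1]. That result does not determine the complexity of the Reach problem, for which we know of no earlier superlinear lower bound.

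Lower bounds are known for the tools one might apply. Splitting and joining lists takes $\Omega(\log n)$ time per operation [11]. Set union with backtracking takes $\Omega(\log n/\log\log n)$ time for separable pointer algorithms [14]. An algorithm for the Reach problem need not use these tools, because it sees the graph in advance and chooses which answer to return.

Lower bounds are also known for deciding reachability in acyclic graphs under arc insertions [6][8]. The first of these excludes preprocessing and uses short operation sequences, and the second concerns worst case update time. In the Reach problem the decision question is easy. If every vertex counts its successors that still reach $B$, then we can tell whether each query has an answer in $O(m+q)$ total time.

In this paper we show that producing the answer is harder. Let
$$\beta(m,\lambda)=\max(1,\ \log^* m-\log^*\lambda).$$
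For $q\ge m$ and words of $O(\log m)$ bits, the Reach problem requires $\Omega(q\,\beta(m,q/m))$ time. Thus no general solution of it has $t=O(1)$, whether or not it is based on Union-Split-Find or on depth-first search. Even the inverse Ackermann bound of Union-Find [12] is impossible. This is a bound for the online Reach problem, and it is not a lower bound for maximum flow.

We also show that the bound is exact for the resources our proof counts, namely writes and query probes, when the operation sequence is fixed in advance. The matching algorithm lets deletions read memory without charge, so it does not give a matching bound on running time.

Our proof uses the epochs of Fredman and Saks [3]. It combines them with cell sampling [9] in the manner of Larsen [7]. Butterflies of large degree and batches of queries come from Pătraşcu [10]. Random permutations between layers are used in [11], and Larsen and Yu [8] turn labelled butterflies into reachability instances. The new ingredient is a chain of narrowing butterflies in which deletions force the route through one butterfly at a time, at $\Theta(\log^* m)$ different rates. The proof must also allow the algorithm to choose its own route through the butterflies not yet forced.

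Section 2 defines the model and section 3 constructs the hard instances. Section 4 adapts the framework of Fredman and Saks, and section 5 proves the lower bound. Section 6 gives the matching algorithm. Section 7 lists what remains open.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$. Logarithms are to base 2. The value $\log^*x$ is the number of times $\log$ must be applied to $x$ to obtain a number at most 1.

An instance of *size* $m$ has an acyclic graph with at most $m$ vertices and at most $m$ arcs, disjoint vertex sets $A$ and $B$, and a sequence of deletions and queries. Vertices of $B$ are called *targets*. A query at $v\in A$ returns an undeleted target reachable from $v$, or reports that none exists. The sequence is fixed in advance and is shown to the algorithm one operation at a time.

In the cell probe model the memory consists of $w$-bit cells with $w$-bit addresses, all initially zero. We assume $w\le\gamma\log m$ for an integer constant $\gamma$. Preprocessing sees the graph and writes cells. A later operation knows only its argument, its position in the sequence, a shared random string and the cells it reads. A *probe* is a read or a write. In the lower bound each query may err with probability $1/3$.

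The *write-query cost* is the sum of the number of writes (preprocessing included), the number of probes made by queries, and the number of queries. Storing the input takes $O(m)$ writes. Hence, for $q\ge m$, the write-query cost of a word RAM algorithm is at most a constant times its running time.

## 3 Hard Instances of the Reach Problem

Let integers $m$, $\lambda\ge1$ and $q\ge m$ be given. Our instances will be hard for algorithms which make at most $\lambda m$ writes. Put
$$C_0=3+\log^*(8000\gamma),\qquad k=\lfloor(\log^*m-\log^*\lambda-C_0)/4\rfloor,$$
and assume $k\ge1$.

**Parameters.** Let $D=200k$, $\kappa=40\gamma\lambda D$ and $P_0=1$. For $b\ge1$ let
$$K_b=(\kappa P_{b-1})^8,\qquad P_b=P_{b-1}K_b^{D+2}.$$
Then $\kappa P_b=\kappa^{(8D+17)^b}$ and $K_b^{D+5}\le(\kappa P_b)^2$.

Let $L_0=0$, and for $g=1,\dots,k+1$ let
$$F_g=(\kappa P_{L_{g-1}})^2,\qquad L_g=L_{g-1}+F_g.$$
The graph will have $L=L_k$ blocks. For $g\le k$, the $F_g$ blocks numbered $L_{g-1}+1,\dots,L_g$ form *level* $g$. We have
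$$K_b^{D+5}\le F_{g+1}\quad\text{for every block } b \text{ of level } g. \tag{1}$$

The $F_g$ are increasing powers of $\kappa$, so $F_g$ divides $F_{g+1}$ and $L_g\le2F_g$. Write $F=F_g\ge\kappa^2$. Since $8D+17\le\kappa$,
$$F_{g+1}\le F^{F^F}\le 2^{2^{2^F}}.$$
With $y=\max(8000\gamma,\lambda,k)$ we also have $F_1=\kappa^2\le y^6\le2^y$. Therefore
$$\log^*F_{k+1}\le 1+\log^*(8000\gamma)+\log^*\lambda+4k\le\log^*m-2,$$
which gives $(\kappa P_L)^2=F_{k+1}<\log m$. In particular $\log m>8000^2$.

Set $Z=\lfloor m/(2P_L)\rfloor$ and $N=ZP_L$. Then
$$m/4\le N\le m/2,\qquad Z\ge m^{1/2},\qquad K_b^{D+5}\le Z^{1/2}\ \text{ for all } b\le L. \tag{2}$$

**The graph.** We first define a base graph $H$. Its sources are the tuples
$$(u_1,a_1,\dots,u_L,a_L),\qquad u_b\in[K_b^2],\quad a_b\in[K_b]^D.$$
Block $b$ has layers $0,\dots,D$. Each layer has one vertex for every tuple
$$(c_1,\dots,c_{b-1};\ y;\ u_{b+1},a_{b+1},\dots,u_L,a_L),\qquad c_i\in[K_i]^D,\quad y\in[K_b]^D.$$
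We call $(c_1,\dots,c_{b-1})$ the *prefix* of the vertex. A vertex in layer $j<D$ has one outgoing arc for each digit $\delta\in[K_b]$. This arc goes to layer $j+1$ and overwrites coordinate $j+1$ of $y$ with $\delta$.

The remaining arcs connect the blocks and belong to none of them. A source has one arc, which enters layer 0 of block 1, drops $u_1$ and takes $a_1$ as $y$. For $b<L$, a vertex in layer $D$ of block $b$ has one arc, which enters layer 0 of block $b+1$. It takes the old $y$ as $c_b$, drops $u_{b+1}$ and takes $a_{b+1}$ as the new $y$.

The graph $G$ has a vertex $(v,z)$ for each vertex $v$ of $H$ and each *label* $z\in[Z]$. Each arc $(v,v')$ of $H$ receives an independent uniformly random permutation $\varphi$ of $[Z]$. It yields the $Z$ arcs $(v,z)\to(v',\varphi(z))$. The set $A$ consists of the $N$ copies of the sources, and $B$ is the last layer of block $L$.

A layer of block $b$ in $G$ has
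$$M_b=N/(K_1\cdots K_b)^2\ge Z$$
vertices. The number of vertices and the number of arcs are each at most
$$N+\sum_b(DK_b+1)M_b\le N+N\sum_b 2D/K_b\le2N\le m.$$

A target has the form $(c_1,\dots,c_L;z)$, and we call $c_b$ its $b$-th *key*. For each $x\in A$ and each choice of $L$ keys, exactly one path leads from $x$ to a target with those keys. In block $b$ this path uses the coordinates of $c_b$ as its digits. Its projection on $H$ depends only on $x$ and the keys.

**The operations.** Choose independent uniformly random keys $c_b^*\in[K_b]^D$. To *reveal* block $b$ is to delete, in a fixed order, all remaining targets whose $b$-th key differs from $c_b^*$.

Let $q'\ge q/2$ be the largest multiple of $F_{k+1}$ not exceeding $q$. The sequence has $F_{k+1}$ rounds. For each $g\le k+1$ we divide the rounds into $F_g$ consecutive *$g$-periods* of equal length. These divisions are nested.

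For $g\le k$, block $L_{g-1}+i$ is revealed at the start of the $i$-th $g$-period. A round consists of the deletions due at its start, followed by $q'/F_{k+1}$ queries at independent uniformly random vertices of $A$. The other $q-q'$ queries are placed at the end and play no role. Every query has a valid answer.

## 4 Fredman and Saks's Framework

In this section and the next we consider an algorithm which makes at most $\lambda m$ writes in expectation on the above distribution. We assume, for a contradiction, that its first $q'$ queries make at most $q'k/20$ probes in expectation.

Choose one of these queries uniformly at random. For $g\le k$, its *$g$-epoch* runs from the start of its $g$-period to the start of its $(g+1)$-period. The $k$ epochs are disjoint. Assign each cell to the epoch, if any, containing the last write to it before the query. There is a level $g$ for which the query probes a cell of its $g$-epoch with probability at most $1/20$. Fix this $g$.

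Let $S=20\lambda m$. Call the query *good* if

(a) its answer is correct,

(b) it makes at most $k$ probes,

(c) it probes no cell of its $g$-epoch,

(d) at most $S$ writes precede its $g$-period, and

(e) at most $S/F_{g+1}$ writes are made in its $(g+1)$-period before the query.

Conditions (b), (d) and (e) each fail with probability at most $1/20$ by Markov's inequality. For (e) we use that the $(g+1)$-period of the query is uniformly random and independent of the execution. Thus the query is good with probability at least $2/3-4/20>2/5$.

Let $b$ be the block of level $g$ revealed at the start of the query's $g$-period. By averaging we can fix the position of the query and all random choices except the following three, so that the query is still good with probability at least $2/5$:

- the family $\pi$ of permutations in block $b$,
- the key $c=c_b^*$,
- the query vertex $x$.

Call $\pi$ *good* if the query is good for at least $1/5$ of the pairs $(x,c)$. At least $1/4$ of all families $\pi$ are good.

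From now on write $K=K_b$, $M=M_b$ and $P=P_{b-1}$. Thus $K^{1/8}=\kappa P$. Since $N\le PK^2M$ and $80\lambda\le\kappa$, inequalities (1) and (2) give
$$S\le80\lambda N\le K^3M,\qquad S/F_{g+1}\le M/K^D. \tag{3}$$

Call a cell *old* if it was written before the $g$-period. Its *old content* is its content at the start of that period. The old cells and their old contents depend on $\pi$ but not on $c$ or $x$. For good $\pi$ there are at most $S$ old cells.

The *recent list* for $c$ consists of the cells written in the $(g+1)$-period before the query, with their contents when the query starts. It depends on $\pi$ and $c$ only.

A set $T$ of old cells *serves* $(x,c)$ if the query is good for this pair and all old cells it probes lie in $T$. The answer can then be computed from the recent list for $c$ and the old contents of $T$. To do so we run the query, look each cell up first in the recent list and then in $T$, and use zero if it is in neither. Condition (c) makes this simulation exact.

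## 5 Our Lower Bound

For $x\in A$, a prefix $\rho=(c_1,\dots,c_{b-1})$ and a key $c$, consider the path from $x$ which follows $\rho$ and then $c$. Let $\mathrm{route}(x,\rho,c)$ be its part inside block $b$. There are $p\le P$ possible prefixes.

A correct answer for $(x,c)$ has $b$-th key $c$, because block $b$ has been revealed. So the path to the answer contains $\mathrm{route}(x,\rho,c)$ for some $\rho$ chosen by the algorithm. We call this the *answer route*. Let $R(T)$ be the set of arcs on the answer routes of all pairs served by $T$.

We first show that a small set of cells accounts for many arcs.

**Lemma 1:** If $\pi$ is good, then some set $T$ of at most $kM$ old cells has $|R(T)|\ge MK^{1/4}$.

**Proof:** Suppose not. Draw $M$ independent uniformly random pairs $(x,c)$. By Chebyshev's inequality, at least $M/10$ of them are good with probability at least $3/4$.

For a vertex $v$ with prefix $\rho$ in layers $0,\dots,D-1$ of block $b$, let $\mathrm{load}(v)$ count the drawn pairs for which $\mathrm{route}(x,\rho,c)$ contains $v$. For fixed $\rho$ and a random pair, the route meets each layer at a uniformly random one of the $M/p$ vertices with prefix $\rho$. Indeed, its vertex in $H$ is uniform, and given the path in $H$ its label is a permutation of the uniform label of $x$.

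Hence $\mathrm{load}(v)$ is binomial with mean $p$, and its square has expectation at most $2P^2$. With probability at least $3/4$,
$$\sum_v\mathrm{load}(v)^2\le8P^2DM.$$
Both events hold together with probability at least $1/2$.

For a set $T$ of at most $kM$ old cells, call a vertex *heavy* if more than $K^{1/2}$ of its outgoing arcs are in $R(T)$. By our supposition at most $MK^{-1/4}$ vertices are heavy. Say that $T$ *confines* $(x,c)$ if, for some $\rho$, $\mathrm{route}(x,\rho,c)$ lies in $R(T)$ and has no heavy vertex.

When both events hold, let $T$ be the set of old cells probed by the good drawn pairs. Then $|T|\le kM$, and $T$ serves all these pairs. By the Cauchy–Schwarz inequality the heavy vertices have total load at most
$$\sqrt{MK^{-1/4}\cdot8P^2DM}=M\sqrt{8D}/\kappa\le M/20.$$
So the answer routes of at least $M/20$ good drawn pairs avoid all heavy vertices. We conclude that, with probability at least $1/2$, some $T$ confines at least $M/20$ drawn pairs.

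Now fix $T$ before drawing. For fixed $x$ and $\rho$, a random $c$ makes the route a random walk of $D$ steps. From a vertex which is not heavy, the walk takes an arc of $R(T)$ with probability at most $K^{-1/2}$. A random pair is therefore confined with probability at most $pK^{-D/2}\le K^{1-D/2}$. The probability that at least $M/20$ drawn pairs are confined is at most
$$2^MK^{(1-D/2)M/20}\le2^MK^{-4kM}.$$
By (3), the number of choices for $T$ is at most
$$\sum_{j\le kM}\binom Sj\le K^{3kM}(1+K^{-3})^S\le K^{3kM}e^M.$$
The union bound gives probability at most $(2e/K^k)^M<1/2$, a contradiction. □

Next we use this set to compress $\pi$.

**Lemma 2:** Fewer than $1/4$ of the families $\pi$ are good.

**Proof:** Let $\pi$ be good and take $T$ from Lemma 1. Scan the pairs served by $T$ in lexicographic order. Keep a pair if its answer route has an arc lying on no answer route kept earlier, and *mark* one such arc. A full scan would keep at least $MK^{1/4}/D$ pairs. We may therefore stop after keeping exactly $h=MK^{1/8}$ pairs.

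Block $b$ has $J=DKM/Z$ permutations. We describe $\pi$ in four parts.

1. We give the addresses and old contents of $T$. For each of the $K^D$ keys we give its recent list, or an empty list if (e) fails. A list of at most $a$ cells has at most $2^{3wa}$ possible values. By (3), this part has at most $2^{6wkM}$ values. This is at most $Z^{h/4}$, because $w\le2\gamma\log Z$ and $h\ge\kappa M\ge48\gamma kM$.

2. We give the set of kept pairs. By (3), the number of choices is at most $(eNK^D/h)^h\le K^{(D+3)h}$.

3. We give the set of marked arcs, naming each by its tail and its digit. The number of choices is at most $(eDKM/h)^h\le K^h$.

4. We give the heads of all unmarked arcs in block $b$. If the $j$-th permutation has $h_j$ marked arcs, the number of choices is $\prod_j Z!/h_j!$. The multinomial theorem gives
$$\prod_jh_j!\ge h!/J^h\ge\left(\frac{hZ}{eDKM}\right)^h\ge(Z/K)^h.$$
So this part has at most $(Z!)^J(K/Z)^h$ values.

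The description determines $\pi$. Process the kept pairs in lexicographic order. For each pair, compute the answer from part 1 as in section 4. The vertex $x$ and the keys of the answer determine the path in $H$. The permutations outside block $b$ are fixed and known. Applying them forward from $x$ and backward from the answer gives the first and last vertices of the answer route.

Exactly one arc of this route has an unknown head, namely the arc marked for this pair. Arcs marked for earlier pairs have already been recovered, and arcs marked for later pairs are not on this route. Walk forward from the first vertex until the unknown arc is met. Then walk backward from the last vertex to the layer just after that arc. Each backward step uses a known arc, and it is unique because permutations are injective. This recovers the head of the marked arc. After $h$ pairs all of $\pi$ is known.

There are $(Z!)^J$ families in all. By (2), the fraction of good families is at most
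$$\left(Z^{1/4}K^{D+5}/Z\right)^h\le Z^{-h/4}<1/4.\qquad\square$$

Lemma 2 contradicts section 4. Hence the queries make more than $q'k/20\ge qk/40$ probes in expectation. Take $C=C_0+4$, so that there is nothing to prove when $k<1$. We have:

**Theorem 1:** Let the word size be at most $\gamma\log m$. There is a constant $C$, depending only on $\gamma$, such that for all integers $\lambda\ge1$ and $q\ge m\ge2$ some distribution on instances of size $m$ with $q$ queries has the following property. Every algorithm with error at most $1/3$ per query and at most $\lambda m$ expected writes makes at least
$$\frac q{160}\,(\log^*m-\log^*\lambda-C)$$
expected probes in its queries.

Now let $\beta=\beta(m,q/m)$ and apply Theorem 1 with $\lambda=\lceil(q/m)\log^*m\rceil$. An algorithm with more than $\lambda m$ expected writes already has cost at least $q\beta$. For the other algorithms, note that
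$$\log^*\lambda\le\max(\log^*(q/m),\ \log^*\log^*m)+O(1).$$
Thus $\log^*m-\log^*\lambda\ge\beta/2-O(1)$. The cost is also at least $q$, which absorbs the additive constant. We obtain:

**Theorem 2:** Let $q\ge m$, and let words have $O(\log m)$ bits. Every algorithm for the Reach problem with error at most $1/3$ per query has expected write-query cost $\Omega(q\,\beta(m,q/m))$ on some instance of size $m$ with $q$ queries. The same bound holds for its expected total time. For $q=m$ the bound is $\Omega(m\log^*m)$.

A blocking flow search needs to delete a target only after a query has returned it. For deterministic algorithms this restriction does not avoid the time bound. We can record an arbitrary deletion by setting a flag. Whenever a query returns a flagged target, we delete that target and repeat the query. This adds at most $m$ queries in all.

## 6 A Matching Algorithm for the Write-Query Cost

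In this section a deletion may read the whole memory. It recomputes, in polynomial time, the flags and pointers defined below, and it writes those which have changed. So we only have to bound the number of changes and the query time. The symbols introduced in sections 3 to 5 are free for reuse.

Remove all arcs leaving targets. This is harmless because a search may stop at the first target it meets. Replace vertices of large outdegree by binary trees. The graph now has outdegree at most 2 and at most $2m$ vertices. All distances are measured in this fixed graph.

A vertex is *live* if it reaches an undeleted target. Every vertex which reaches a live vertex is live. We store one flag per vertex for this property, at a total cost of $O(m)$ writes.

We use random orders as in Cohen [2], and random vertices to hit long paths as in Ullman and Yannakakis [13]. The following fact is standard.

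**Lemma 3:** Let a set of at most $x$ vertices lose elements over time, independently of a uniformly random order $\sigma$. Its $\sigma$-smallest element takes at most $1+\ln x$ values in expectation.

**Proof:** List the elements from the longest lasting to the shortest lasting. The $i$-th can become the minimum only if it is the smallest of the first $i$. This has probability $1/i$. □

**Stages.** The structure is a sequence of stages with independent random choices. A stage has an integer parameter $\ell$, and we put $r=\ell^3$ and $s=8^\ell$. The first stage has $\ell=\lceil\lambda^{1/3}\rceil$. The next stage has parameter $2^\ell$, so its value of $r$ is the present $s$.

Each stage has a set of *clients*. In the first stage every vertex is a client. A stage takes a query from a live client to a reachable live vertex which is a target or a client of the next stage.

The last stage is the earliest one with $r\ge\log m$, so there are $O(\beta(m,\lambda))$ stages. In the last stage each client stores the $\sigma$-smallest undeleted target it reaches, for a random order $\sigma$. By Lemma 3 this costs $O(r)$ expected writes per client.

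Every other stage draws a random order $\sigma$ and makes the following independent choices.

- Each target is a *goal*. Each other vertex is a goal with probability $1/s$.
- Each vertex is a *hub* with probability $1/r$.
- A *scale* is a number $a=3\ell r2^i<s^2$ with $i\ge0$ an integer. There are at most $6\ell$ scales. For each scale $a$, each vertex is an *$a$-anchor* with probability $3\ell/a$.

For a live vertex $v$, let $d(v)$ be the distance to its nearest live goal, and let $\omega(v)=\lceil d(v)/r\rceil$. Neither number ever decreases.

If $a<d(v)\le2a$ for a scale $a$, the *anchor pointer* of $v$ goes to the $\sigma$-smallest live $a$-anchor $u$ within distance $a$ of $v$ that has $d(u)\le2a$.

If $\omega(v)=j\ge1$, a *candidate* of $v$ is a live hub $u$ within distance $(j-1)r$ of $v$ that has $\omega(u)\le\min(j-1,3\ell)$. The *relay pointer* of $v$ goes to a candidate with least $\omega(u)$, with ties broken by $\sigma$. If there is no candidate, it goes to the $\sigma$-smallest live goal within distance $jr$.

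A vertex $v$, client or not, is permanently *promoted* as soon as it is live and one of the following holds:

(i) $d(v)>s^2$;

(ii) more than $s^4$ live vertices are at distance less than $d(v)$ from $v$;

(iii) $a<d(v)\le2a$ for a scale $a$, and no vertex qualifies for the anchor pointer.

The clients of the next stage are the goals which are not targets, together with the promoted vertices from their promotion on.

Only live vertices which are neither goals nor promoted store pointers. Among them, a hub or client with $\omega(v)\le3\ell$ stores its relay pointer. So does an $a$-anchor with $d(v)\le2a$. A client with $\omega(v)>3\ell$ stores its anchor pointer. The random choices and the flags for goals and promotions take $O(m)$ expected writes per stage.

**Lemma 4:** Fix the goals and integers $0\le a<a'$. Suppose that $a<d(v)\le a'$ at some time. Then there is a path $v=v_0,\dots,v_a$ such that, at every such time, each $v_i$ is live and $d(v_i)\le a'-i$. The path does not depend on the hubs, the anchors or $\sigma$.

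**Proof:** Among the goals within distance $a'$ of $v$, take one which stays live longest. It is live whenever $d(v)\le a'$, and its distance from $v$ exceeds $a$. Take the first $a$ arcs of a shortest path to it. □

**Lemma 5:** A given vertex is ever promoted with probability $O(1/s)$.

**Proof:** Take a path from $v$ to a reachable target which lasts longest. All its vertices are live as long as $v$ is. For (i) to occur, its first $s^2$ vertices must include no goal. This has probability at most $e^{-s}$.

Suppose that (ii) occurs with $d(v)=a+1\le s^2$. Then the $s^4$ longest lasting vertices within distance $a$ of $v$ include no goal. Summing over $a$, this has probability at most $s^2e^{-s^3}$.

For (iii) to occur at scale $a$, the path of Lemma 4 with $a'=2a$ must contain no $a$-anchor. Summing over the scales, this has probability at most $6\ell e^{-3\ell}=O(8^{-\ell})$. □

Thus every stage after the first has $O(m/r)$ clients in expectation. The implied constant is the same for all stages.

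**Lemma 6:** Keeping the relay pointer of $v$ while $v$ is unpromoted and $\omega(v)\le W$ costs $O(r+\ell W)$ expected writes. This holds conditional on the goals, the anchors, the earlier stages and whether $v$ is a hub.

**Proof:** Consider the time during which $\omega(v)=j\ge1$, and put $J=\min(j-1,3\ell)$. Take the path of Lemma 4 with $a=(j-1)r$ and $a'=jr$. Let $\eta(v,j)$ be the least $h\in[J]$ for which some $v_i$ with $(j-h)r\le i\le(j-1)r$ is a hub. If there is none, let $\eta(v,j)=J+1$. This range has $(h-1)r+1$ vertices and excludes $v$. Hence
$$\Pr[\eta(v,j)>h]\le e^{1-h}\quad(0\le h\le J),\qquad \mathbf E[\eta(v,j)]=O(1). \tag{4}$$

If $\eta(v,j)\le J$, Lemma 4 supplies a candidate with $\omega\le\eta(v,j)$ throughout this time. So in all cases a candidate chosen by the pointer has $\omega\le\eta(v,j)$, and the pointer goes to a goal only if $\eta(v,j)=J+1$.

While the least value of $\omega$ among the candidates is $h$, the pointer is the $\sigma$-smallest candidate with $\omega\le h$. This set only loses elements and is independent of $\sigma$. By (ii) it has at most $s^4$ elements. Lemma 3 and (4) bound the expected number of such pointers by $O(\ell)$.

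Each live goal within distance $jr$ of $v$ is within distance $r$ of a live vertex at distance $(j-1)r$ from $v$. By (ii) and the degree bound there are at most $s^42^{r+1}$ such goals. So pointers to goals cost $O(re^{-J})$ expected writes.

Summing over $j\le W$ gives $O(\ell W+r+Wre^{-3\ell})=O(r+\ell W)$. □

We can now count the writes in a stage. Each hub costs $O(r+\ell^2)=O(r)$, so the hubs cost $O(m)$ in expectation. Applying Lemma 6 with $W=2a/r$, the anchors cost
$$\sum_a O\!\left(\frac{\ell m}{a}\left(r+\frac{\ell a}{r}\right)\right)=O\!\left(m\sum_a\left(\frac{\ell r}{a}+\frac{\ell^2}{r}\right)\right)=O(m).$$

A client costs $O(r)$ for its relay pointer. At each scale its anchor pointer is the minimum of a shrinking set of at most $s^4$ vertices, independent of $\sigma$. By Lemma 3 it costs $O(\ell^2)$ over all scales. The clients are determined by the earlier stages. They therefore cost $O(\lambda m)$ in the first stage and $O(m)$ in each later one.

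A query at a vertex which is not live reports that there is no answer. Any other query crosses a stage as follows, stopping as soon as it is at a goal or a promoted vertex. It first follows the anchor pointer of its client, if one is stored. Call the vertex it is now at $u$. From $u$ it follows relay pointers. Every pointer it needs is stored, and each leads to a reachable live vertex.

The first relay pointer leads to a goal or to a hub with $\omega\le\eta(u,\omega(u))$. Each further pointer decreases $\omega$. Neither $u$ nor $\omega(u)$ depends on the hubs of this stage. By (4), the query spends $O(1)$ expected time in the stage. We have:

**Theorem 3:** For every $\lambda\ge1$ there is a randomized algorithm for the Reach problem, with $O(\log m)$-bit words, which always answers correctly. On every instance of size $m$ whose operations are fixed in advance, it makes $O(m(\lambda+\beta(m,\lambda)))$ expected writes and answers each query in $O(\beta(m,\lambda))$ expected time. Its preprocessing and deletions take polynomial time.

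Taking $\lambda=q/m$ and using Theorem 2, we get:

**Corollary:** For $q\ge m$, words of $\Theta(\log m)$ bits and operation sequences fixed in advance, the optimal expected write-query cost of the Reach problem is $\Theta(q\,\beta(m,q/m))$. For $q=m$ it is $\Theta(m\log^*m)$.

## 7 Conclusion

The factor $\log m$ in Han's bound for the Reach problem cannot be replaced by $o(\log^*m)$. We have not determined the optimal running time. By Theorem 3, a stronger lower bound must charge for the reads or the computation done outside queries, restrict randomization, or let the operations depend on earlier answers. We leave open whether $O((m+q)\log^*m)$ total time is possible, and whether the write-query bound can be attained deterministically.
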